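# Multi-Step Transition Look-Ahead Is Statistically Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data an agent needs in order to use $\ell$-step transition look-ahead. For a discounted MDP with effective horizon $H=1/(1-\gamma)$, Pla et al. (2026b) obtained regret $\widetilde O_\ell(\sqrt{|\mathcal S||\mathcal A|HT}+|\mathcal S|^2|\mathcal A|H^2)$, and asked for an extension of their dictionary method to biased, correlated and high-dimensional forecasts. We determine the minimax rate and give such an extension. First, for every $n$ and $\ell$, a policy that loses at most $60\sqrt{H^3\log(|\mathcal S|/\delta)/n}$ can be learned from $n$ transition tables with probability $1-\delta$. Second, the same method has regret $O(\sqrt{HT\log(|\mathcal S|/\delta)})$. Neither bound has a burn-in term or depends on the depth or the number of actions. Third, both are tight up to universal constants for every depth $\ell\le H$. The upper bounds hold for any finite MDP driven in a known way by a window of observed i.i.d. variables, whatever their space and law, and the algorithm runs in polynomial time for fixed $\ell$.

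## 1 Introduction

In reinforcement learning (RL) with transition look-ahead, the agent sees the next $\ell$ random transition tables before it acts. This models a controller with access to a rolling forecast of prices, weather or traffic. The forecast window becomes part of the state, so the value function lives on a space that is exponentially large, or infinite when forecasts are continuous. One would expect such a function to be expensive to learn, and the existing bounds grow with the dimension of the window. We show that this cost is avoidable. Only the physical state matters, and only through the logarithm of its number of values.

**Related work.** Merlis (2024) gave regret bounds for one-step look-ahead, and Pla et al. (2026a) proved that exact planning is NP-hard from depth two. The closest work is Pla et al. (2026b), whose model and regret criterion we adopt. They introduced planning on a sampled dictionary of tables, which takes polynomial time for fixed $\ell$. Their learning analysis reaches accuracy $\varepsilon$ with $\widetilde O(\ell|\mathcal S||\mathcal A|H^3/\varepsilon^2+|\mathcal S|^2|\mathcal A|H^2)$ tables. To our knowledge, this is the best previous bound for $\ell\ge2$.

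Rates that do not depend on the forecast space are known when successive forecasts do not overlap. For $\ell=1$ and $\varepsilon\le1$, Pla et al. (2026c) need $\widetilde O(H^3/\varepsilon^2)$ tables. Lu et al. (2026) obtain minimax rates at small $\varepsilon$ when forecasts arrive in disjoint blocks. In both cases there is a Bellman equation on $\mathcal S$ alone, which a rolling window does not provide. Merlis (2026) studies a different feedback model, in which only reachable transitions are revealed, and competes with batching policies.

Without look-ahead, the rate $H^3/\varepsilon^2$ per state–action pair goes back to Azar et al. (2013). Agarwal et al. (2020) and Li et al. (2020) widened its range of validity; see also Zurek and Chen (2026). The leave-one-out arguments of Agarwal et al. and Li et al. use the independence of the samples attached to different states. Here every augmented state shares the same samples.

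We borrow four ideas. Averaging over subsamples is bagging (Breiman, 1996), which stabilizes arbitrary algorithms (Soloff et al., 2024). Our two-column buffer is the supersample of Steinke and Zakynthinou (2020). Mixing policies through their state distributions is due to Derman and Strauch (1966). Finally, Lemma 1 is a variant of the subadditivity of squared Hellinger distance (Jayram, 2009; Foster et al., 2021).

**Contribution.** First, we prove lower bounds for learning with look-ahead (Theorem 1). Second, we give an algorithm that attains them at every sample size (Theorem 2). It rests on a transfer theorem: the behavior of *any* planner on its own training data can be reproduced approximately in the real environment (Theorem 3). The result extends to forecasts interpreted by a learned model (Corollary 1). Finally, we obtain the minimax regret (Theorem 4), which replaces the factor $\ell|\mathcal S||\mathcal A|$ under the square root by $\log|\mathcal S|$ and has no additive term.

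## 2 Setting and objectives

### 2.1 Markov decision processes driven by a window

Let $\mathcal S$ and $\mathcal A$ be finite, with $|\mathcal S|\ge2$. Let $\gamma\in(0,1)$, $H=1/(1-\gamma)$ and $\ell\ge1$. The *innovations* $\Theta_0,\Theta_1,\dots$ are i.i.d., with an unknown law $L$ on a standard Borel space $\Omega$.

At time $t$ the agent observes its state $S_t$ and the window $C_t=(\Theta_t,\dots,\Theta_{t+\ell-1})$. It plays $A_t$, earns $r_t=r(S_t,A_t,C_t)\in[0,1]$, and moves to
$$S_{t+1}\sim K(\cdot\mid S_t,A_t,C_t).$$
The measurable maps $r$ and $K$ are known. The pair $X_t=(S_t,C_t)$ is the state of a discounted MDP. We write $V^\star$ and $Q^\star$ for its optimal value functions and $\pi^\star$ for an optimal stationary deterministic policy.

### 2.2 Look-ahead and forecasts

**Perfect look-ahead.** Take $\Omega=\mathcal S^{\mathcal S\times\mathcal A}$ and $S_{t+1}=\Theta_t(S_t,A_t)$. The model of Pla et al. (2026b) is the case where $r$ depends only on $(s,a)$ and $L=\bigotimes_{s,a}P(\cdot\mid s,a)$ for an unknown kernel $P$. Our upper bounds also allow any correlation between the entries of a table.

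**Calibrated forecasts.** Let $\Theta_t$ be a transition matrix, giving the law of the transition at date $t$ conditionally on the forecast. This covers noisy and partial forecasts.

**Revised forecasts.** Suppose that rewards and transitions depend on an exogenous vector in $\mathbb R^d$. At each date, a forecaster revises its predictions of this vector for the current date and the next $\ell-1$ dates. The realized vector is a known baseline plus its $\ell$ successive revisions. Take as innovation the list of revisions issued at one date, assumed i.i.d. across dates as in Heath and Jackson (1994). Since $L$ is arbitrary, the forecast errors may be biased and correlated across coordinates and over time, in ways unknown to the learner.

### 2.3 Loss and regret

An offline learner receives $Z_1,\dots,Z_n$, drawn i.i.d. from $L$ independently of the run, and an initial pair $(s_0,c_0)$. It then acts with a policy $\pi$, which may be randomized and history-dependent. Its loss is
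$$\operatorname{Loss}(s_0,c_0)=V^\star(s_0,c_0)-V^\pi(s_0,c_0)\in[0,H].$$
The value $V^\pi$ averages over the learner's own randomization, so the loss is a function of the data.

An online learner starts without data. Following Liu and Su (2021) and Pla et al. (2026b), its regret is
$$\operatorname{Reg}(T)=\sum_{t<T}\big[(1-\gamma)V^\star(X_t)-r_t\big].$$
Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

## 3 Hardness of learning

The lower bounds hold in the original model, with perfect look-ahead and independent table entries.

**Theorem 1 (Lower bounds).** *Let $\gamma\ge1/2$, $1\le\ell\le H$, $k\ge16$, $|\mathcal A|\ge k$ and $|\mathcal S|\ge(k+1)\ell+1$.*

*(a) For every $n\ge1$ and every offline learner, there are an MDP and an initial pair such that, with probability at least $1/2$,*
$$\operatorname{Loss}(s_0,c_0)\gtrsim\min\Big\{H,\sqrt{H^3\log k/n}\Big\}.$$

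*(b) For every $T\ge H$ and every online learner, there is an MDP such that*
$$\mathbb E\operatorname{Reg}(T)+H\gtrsim\min\Big\{T,\sqrt{HT\log k}\Big\}.$$

When $|\mathcal S|\ge256\ell^2$ and $|\mathcal A|\ge\sqrt{|\mathcal S|}$, we may take $k=\lfloor\sqrt{|\mathcal S|}\rfloor$. Then $\log k$ is of order $\log|\mathcal S|$.

*Proof sketch.* The agent chooses among $k$ rewarding states, one of which it leaves at a slightly lower rate, as in Azar et al. (2013). Deterministic corridors of length $\ell$ keep the relevant entries outside the window when the choice is made. Fano's inequality then applies. See Appendix A.1.

Pla et al. (2026b) control the loss simultaneously at *all* windows, including windows selected after seeing the data. The next result, also proved in Appendix A.1, shows that this route cannot lead to a logarithmic dependence on $|\mathcal S|$.

**Proposition 1 (Cost of uniformity over windows).** *Let $\gamma\ge1/2$, $\ell=2$ and $\varepsilon\le2^{-10}$, and let $k$ be a large enough even integer. Suppose that, on every MDP with $k+5$ states and $k$ actions, a learner achieves $\max_{s,c}\operatorname{Loss}(s,c)\le\varepsilon H$ with probability at least $2/3$. Then $n\gtrsim k/\varepsilon^2$.*

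We therefore seek a guarantee that holds with high probability at each given initial pair. This is enough to control regret.

## 4 Minimax-optimal learning

### 4.1 Algorithm

Set $m=\lfloor n/8\rfloor$. The algorithm controls the first $m$ steps and acts arbitrarily afterwards.

**Planning phase.** A *dictionary* is a vector $y\in\Omega^{2m}$. Its *dictionary MDP* starts from $(s_0,c_0)$ and draws each incoming innovation from $y$, with an index chosen uniformly among those not currently in the window.

Formally, let $I_t$ be the list of dictionary indices in the window at time $t$. It has length $\min(t,\ell)$. The window $c^y(I_t)$ consists of the last $\ell$ entries of $(c_0,(y_j)_{j\in I_t})$. The next list is $I_t\oplus J$, where $J$ is uniform on $[2m]\setminus I_t$, and $\oplus$ appends an entry and keeps the last $\ell$. The law of the index process depends on neither $y$ nor the policy.

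> **Algorithm 1 (Plan).** *Input:* a dictionary $y$ and the initial pair $(s_0,c_0)$.
>
> 1. Set $V_m=0$. For $t=m-1,\dots,0$ and all $(s,I)$, with $c=c^y(I)$, compute
> $$V_t(s,I)=\max_a\Big\{r(s,a,c)+\frac{\gamma}{2m-|I|}\sum_{s'}K(s'\mid s,a,c)\sum_{j\notin I}V_{t+1}(s',I\oplus j)\Big\}.$$
> Let $\pi^y_t(s,I)$ be the first maximizer.
> 2. By forward recursion, compute $d^y_t(s\mid I)=\mathbb P(S_t=s\mid I_t=I)$ under $\pi^y$ in the dictionary MDP.
>
> *Output:* $(\pi^y,d^y)$.

**Acting phase.** The agent keeps a *buffer* $Y$ with $2m$ rows and two columns. A *mask* $B\in\{0,1\}^{2m}$ selects the dictionary $Y_B=(Y(j,B_j))_{j\in[2m]}$. Each real innovation is written into a random cell, and a list of *pointers* $\Pi_t$ records the cells that belong to the current window. We write $I_t$ for the list of their rows. A mask is *compatible* with $\Pi_t$ if it selects all these cells. In that case $c^{Y_B}(I_t)=C_t$, so the real window is also a window of the dictionary MDP.

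To act, the agent consults several compatible dictionaries. It weights each by the probability that its plan would have led to the current state.

> **Algorithm 2 (Bagged dictionaries).** *Input:* $Z_1,\dots,Z_n$ and $(s_0,c_0)$.
>
> Permute the data uniformly at random and fill $Y$ with the first $4m$ entries. Let $\Pi_0$ be empty and $M=m|\mathcal S|$. For $t=0,\dots,m-1$:
>
> 1. Draw $M$ independent uniform masks compatible with $\Pi_t$. Run Algorithm 1 on the resulting dictionaries $y^1,\dots,y^M$.
> 2. Pick $i$ with probability proportional to $d_t^{y^i}(S_t\mid I_t)$, or uniformly if all these weights vanish. Play $A_t=\pi_t^{y^i}(S_t,I_t)$.
> 3. Draw a row $J\notin I_t$ and a column $\sigma\in\{0,1\}$ uniformly. Overwrite $Y(J,\sigma)$ with the newly revealed innovation, and set $\Pi_{t+1}=\Pi_t\oplus(J,\sigma)$.

### 4.2 Theoretical guarantees

**Theorem 2 (Learning at every depth).** *For every $\Omega$, $L$, $\ell\ge1$, $n\ge1$, $(s_0,c_0)$ and $\delta\in(0,1)$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
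$$\operatorname{Loss}(s_0,c_0)\le60\sqrt{\frac{H^3\log(|\mathcal S|/\delta)}{n}}.$$
*Each decision takes $O(|\mathcal S|^3|\mathcal A|n^{\ell+3})$ arithmetic operations and evaluations of $r$ and $K$.*

Thus $O(H\log(|\mathcal S|/\delta)/\varepsilon^2)$ innovations give loss $\varepsilon H$, for every $\varepsilon\in(0,1)$. For transition tables, a union bound gives this accuracy at all windows at once with $\widetilde O(\ell|\mathcal S||\mathcal A|H/\varepsilon^2)$ samples. Even this is smaller, by a factor $H^3$, than the planning dictionary of Pla et al. (2026b).

The main step of the proof makes no use of optimality. Call a *planner* any measurable map from dictionaries $y$ to deterministic policies $\pi^y=(\pi_t^y(s,I))_{t<m}$. A planner defines two experiments.

- The *real run* is Algorithm 2, using these policies and their state distributions $d^y$ in place of the output of Algorithm 1.
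- The *simulated run* fills the buffer in the same way and draws a single uniform mask $B$. It then executes $\pi^{Y_B}$ in the dictionary MDP of $Y_B$.

**Theorem 3 (Transfer from simulation).** *Fix any planner. Let $\mathcal E$ be an event of positive probability determined by the data, and put $\Lambda=\log(|\mathcal S|/\mathbb P(\mathcal E))$. Conditionally on $\mathcal E$, for every $t<m$, the laws of $(S_t,C_t,A_t)$ in the two runs are within total variation distance*
$$7\sqrt{(t+1)\Lambda/m}.$$

*Proof sketch for Theorems 2 and 3.* The simulated run reuses the data it planned on, whereas the real run meets fresh innovations. However, the physical state carries at most $\log|\mathcal S|$ nats of information about the mask. It therefore carries at most $\log|\mathcal S|/m$ about the bit of a random row outside the window. Flipping that bit makes the cell about to be read irrelevant to the simulation, so that cell is almost as good as a fresh sample. The cost per step is $O(\Lambda/m)$ in squared Hellinger distance, and these costs add up under a square root.

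Theorem 2 follows by applying Theorem 3 twice: to Algorithm 1, and to the planner that always follows $\pi^\star$. See Appendix A.2.

The kernel $K$ may itself come from a learned model. Write $h^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$ for the squared Hellinger distance.

**Corollary 1 (Learned forecast models).** *Run Algorithm 2 with a kernel $\widehat K$ chosen independently of the data, and let*
$$\eta^2=\mathbb E_{C\sim L^{\otimes\ell}}\max_{s,a}h^2\big(K(\cdot\mid s,a,C),\widehat K(\cdot\mid s,a,C)\big).$$
*With probability at least $1-\delta$,*
$$\mathbb E_{C_0\sim L^{\otimes\ell}}\operatorname{Loss}(s_0,C_0)\le H^{3/2}\Big(60\sqrt{\log(|\mathcal S|/\delta)/n}+4\eta\Big).$$

For example, suppose that the pairs (forecast, true table) are i.i.d., with arbitrary and uncalibrated forecasts. Suppose also that the conditional law of the table given the forecast belongs to a known finite class $\mathcal F$. Then $2n$ logged pairs give average loss $\lesssim\sqrt{H^3\log(|\mathcal S||\mathcal F|/\delta)/n}$ with probability $1-\delta$, at every depth. The true tables need not be observed at deployment. Appendix A.4 proves both statements.

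## 5 Regret minimization

The online learner restarts Algorithm 2 at time $0$, and at each later time independently with probability $1-\gamma$. A restart at time $t$ uses the initial pair $(S_t,C_t)$ and the data $\Theta_0,\dots,\Theta_{t-1}$. The learner needs neither $T$ nor $\delta$, and runs in polynomial time for fixed $\ell$.

**Theorem 4 (Minimax regret).** *For every $\Omega$, $L$, $\ell\ge1$, $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{Reg}(T)\lesssim\sqrt{\frac{T\log(|\mathcal S|/\delta)}{1-\gamma}}.$$

In the regime described after Theorem 1, once $T$ exceeds a universal multiple of $H$, the minimax expected regret is therefore $\Theta(\min\{T,\sqrt{HT\log|\mathcal S|}\})$.

*Proof sketch.* The current window is independent of the data. The current state is not, but a union bound over $\mathcal S$ handles it. Because the episodes between restarts have geometric lengths, the expected regret of an episode equals the loss of its policy, up to terms that telescope. See Appendix A.3.

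## 6 Conclusion

Look-ahead enlarges the state space but not the worst-case amount of data needed to act well. The minimax loss and regret are governed by the effective horizon and the logarithm of the number of physical states. One algorithm attains them for transition tables, probabilistic forecasts and continuous forecast revisions.

Several questions remain. Our policy is randomized and has memory, and we do not know whether a stationary plug-in policy can achieve the same bounds. Its running time is exponential in $\ell$. The lower bounds cover $\ell\le H$, beyond which discounting should make learning easier still. Finally, we assume that innovations are i.i.d. and fully observed. Learning $K$ from visited transitions alone requires exploration, and is not treated here.

## A Appendix

### A.1 Proofs of Theorem 1 and Proposition 1

**MDP construction.** Fix $\Delta\in(0,1/2]$ and draw $i^\star$ uniformly from $[k]$.

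- At the root $s_0$, action $i\in[k]$ starts a deterministic corridor that reaches a state $g_i$ after $\ell$ transitions. Any further actions duplicate action 1.
- At $g_i$, action 1 earns reward 1 and exits with probability $q_i=(1-\Delta\mathbf 1\{i=i^\star\})/H$. Otherwise it stays at $g_i$. All other actions exit surely.
- An exit enters a common deterministic corridor. An agent that exits at time $t$ reaches a state $b$ at time $t+\ell$.
- At $b$, action 1 leads to the root with probability $1/H$ and otherwise stays. All other actions stay.

All other rewards are zero. This uses $(k+1)\ell+1$ states, and any remaining states are unreachable.

**Action gaps.** Because of the corridors, the optimal value $v$ at the root does not depend on the window. For the same reason, given the information at an exit time, the expected optimal value one step later is a constant $u$.

At $b$ it is optimal to leave at the first opportunity. If $G\ge1$ is geometric with parameter $q$, then $\mathbb E\gamma^G=\gamma Hq/(1+\gamma Hq)$, which is at most $1/2$ when $q\le1/H$. Hence $u\le H/2$.

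Exiting $g_i$ after $j$ rewarded steps yields $H-(H-u)\gamma^j$, which increases with $j$. So action 1 is optimal at $g_i$, and
$$Q^\star(s_0,c,i)=\gamma^\ell\Big(H-(H-u)\frac{\gamma Hq_i}{1+\gamma Hq_i}\Big).$$
Since $\gamma^\ell\ge\gamma^H\ge1/4$, we have $v\ge H/8$. Every choice $i\ne i^\star$ has gap $V^\star-Q^\star$ at least
$$\tfrac14\cdot\tfrac H2\cdot\tfrac{\gamma\Delta}4\ge H\Delta/64.\tag{1}$$

Suppose the agent refuses an opportunity to leave $b$, and let $D$ be the delay until the next one. The gap of this refusal is $\gamma v(1-\mathbb E[\gamma^D\mid C_t])$. If the window reveals $D$, then $D\le H$ and $1-\gamma^D\ge D/(2H)$. Otherwise $\mathbb E[D\mid C_t]\le2H$ and $\mathbb E[\gamma^D\mid C_t]\le1/2$. In both cases the gap is at least
$$\mathbb E[D\mid C_t]/64.\tag{2}$$

**Information bound.** Compared with the instance $\Delta=0$, one table has Kullback–Leibler divergence at most $2\Delta^2/H$. For $n$ tables, choose
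$$\Delta=\min\Big\{\tfrac12,\sqrt{H\log k/(8n)}\Big\}.$$
Their mutual information with $i^\star$ is at most $\frac14\log k$. Since $k\ge16$, Fano's inequality shows that every estimator of $i^\star$ errs with probability at least $1/2$.

**Proof of (a).** Start at the root with a fixed window. Estimate $i^\star$ by the corridor the learner is most likely to choose given its data. When this estimate is wrong, the learner picks $i^\star$ with probability at most $1/2$. By (1), its loss is then at least $H\Delta/128$. This happens with probability at least $1/2$ for some value of $i^\star$.

**Proof of (b).** The learner sees at most $2T$ tables, so we choose $\Delta$ with $n=2T$. Let $\Gamma$ be the sum of the gaps of its first $T$ actions. The Bellman equation gives
$$\mathbb E\operatorname{Reg}(T)=\mathbb E\Gamma+\gamma\,\mathbb E[V^\star(X_T)-V^\star(X_0)]\ge\mathbb E\Gamma-H.$$
Let $W$ be the total delay caused by refusals before time $T$. If $\mathbb EW\ge T/16$, then (2) gives $\mathbb E\Gamma\gtrsim T$. Otherwise $\mathbb P(W\ge T/2)\le1/8$.

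Excluding these delays, a cycle from the root lasts at most $2\ell+3H\le5H$ steps in expectation. By Markov's inequality, the first $\lfloor T/(80H)\rfloor$ cycles take at least $T/2$ such steps with probability at most $1/8$. So with probability at least $3/4$, the root is visited at least $T/(80H)$ times before time $T$.

With probability at least $1/2$, the most frequently chosen corridor is not $i^\star$. Therefore, with probability at least $1/4$, the learner makes at least $T/(160H)$ wrong choices. By (1), $\mathbb E\Gamma\gtrsim T\Delta$. This holds on average over $i^\star$, hence for some $i^\star$. ∎

**Proof of Proposition 1.** The states are a root, two hubs, states $x_1,\dots,x_k$, and two absorbing states. One absorbing state is a goal with reward 1. The other is a sink. All other rewards are zero.

Root actions 1 and 2 lead to the two hubs. At either hub, action $i$ leads to $x_i$ with probability $1/2$. At $x_i$, action 1 leads to the goal with probability $(1+\Delta w_i)/(4k)$, where $\Delta=2^{10}\varepsilon$ and $w\in\{\pm1\}^k$. Every other outcome is the sink.

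By the Gilbert–Varshamov bound, $w$ can range over $e^{\Omega(k)}$ balanced vectors at pairwise Hamming distance at least $k/4$. For two of them, $w$ and $w'$, the sets $F=\{i:w_i>w_i'\}$ and $F'=\{i:w_i<w'_i\}$ have a common size $j\ge k/8$. Consider a root window that makes exactly $F$ available at the first hub and exactly $F'$ at the second. At a hub, the agent sees which available states lead to the goal. Under $w$, the first hub is therefore better by
$$\gamma^3H\Big[\big(1-\tfrac{1-\Delta}{4k}\big)^j-\big(1-\tfrac{1+\Delta}{4k}\big)^j\Big]\ge\frac H8\cdot\frac{j\Delta}{2k}\cdot\frac12\ge4\varepsilon H.$$
Under $w'$, the second hub is better by the same amount. No policy has loss at most $\varepsilon H$ at this window under both, so a successful learner identifies $w$.

One table has divergence at most $\Delta^2$ from the instance $\Delta=0$. Fano's inequality gives $n\Delta^2\gtrsim k$. ∎

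### A.2 Proofs of Theorems 2 and 3

We use three standard facts: $h$ is a metric, $h^2$ is jointly convex, and $h^2\le\mathrm{KL}$. We write $\mathbb I$ for mutual information and $Pf$ for the integral of $f$ under $P$.

**Lemma 1 (Accumulation of errors).** *Let $P_0,\dots,P_k$ be probability laws, and let $Q_i$ be a Markov kernel from the space of $P_{i-1}$ to that of $P_i$. Suppose that for each $i$ there are a coupling $\mu_i$ of $P_{i-1}$ and $P_i$, and a probability law $R_i$, such that $h^2(\mu_i,R_i\otimes Q_i)\le\epsilon_i$. Then*
$$\mathrm{TV}(P_k,P_0Q_1\cdots Q_k)\le2\sqrt{\textstyle\sum_i\epsilon_i}.$$

*Proof.* Fix a function $f$ with values in $[0,1]$ and $\lambda>0$. Define $g_k=1+\lambda f$ and $g_{i-1}=Q_ig_i$, so that every $g_i\ge1$. Let $p$ and $q$ be the densities of $\mu_i$ and $R_i\otimes Q_i$ with respect to a common measure on pairs $(x,x')$. The arithmetic–geometric mean inequality gives
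$$\frac{p}{g_i(x')}+\frac{q\,g_i(x')}{g_{i-1}(x)^2}\ \ge\ \frac{2\sqrt{pq}}{g_{i-1}(x)}=\frac{p+q-(\sqrt p-\sqrt q)^2}{g_{i-1}(x)}.$$
Integrate both sides. The second term on the left integrates to $R_i(1/g_{i-1})$, which cancels the term in $q$ on the right. Hence
$$P_i(1/g_i)\ge P_{i-1}(1/g_{i-1})-\epsilon_i.$$
Sum over $i$ and use $1-z\le1/(1+z)\le1-z+z^2$ for $z\ge0$. This yields
$$P_kf-P_0Q_1\cdots Q_kf\le\lambda+\lambda^{-1}\textstyle\sum_i\epsilon_i.$$
Optimize over $\lambda$ and take the supremum over $f$. ∎

**Lemma 2 (Conditioning the data).** *Let $\kappa=\log(1/\mathbb P(\mathcal E))$, and let $\nu$ be the law of the initial buffer given $\mathcal E$. For a cell $e$, let $\nu^e$ be the law obtained from $\nu$ by replacing that cell with an independent draw from $L$. Then $\mathrm{KL}(\nu\Vert\nu^e)\le\kappa/(4m)$.*

*Proof.* Given $\mathcal E$, the permuted data $W_1,\dots,W_n$ are exchangeable. Their law has divergence at most $\kappa$ from $L^{\otimes n}$, since a random permutation cannot increase it. Put
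$$a_i=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(W_i\mid W_1,\dots,W_{i-1})\,\Vert\,L\big).$$
The chain rule gives $\sum_ia_i\le\kappa$. By convexity, removing $W_1$ from the conditioning in $a_{i+1}$ cannot increase it. By exchangeability, the result equals $a_i$. So $(a_i)$ is nondecreasing, and $a_{4m}\le\kappa/(n-4m+1)\le\kappa/(4m)$. By exchangeability again, $\mathrm{KL}(\nu\Vert\nu^e)=a_{4m}$ for every $e$. ∎

**Proof of Theorem 3.** All probabilities are conditional on $\mathcal E$.

In the simulated run the buffer never changes, and we define its pointers by $\Pi_t=((j,B_j))_{j\in I_t}$. In either run, call $(S_t,Y,\Pi_t)$ the *view* at time $t$. The view determines $C_t$, and it has the same law in both runs at time $0$.

In the real run, the view is a Markov chain. We split its transition into five kernels, which are the $Q_i$ of Lemma 1. The laws $P_i$ are those of the corresponding intermediate views in the simulated run, and $\mu_i$ is the joint law of two consecutive ones. We take $R_i=P_{i-1}$, except in step (v).

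In the simulated run, $Y$, $B$ and the index process are independent. Consequently, given $(Y,\Pi_t)$, the bits $(B_j)_{j\notin I_t}$ are independent and uniform. There are at least $m$ of them.

**(i) Choose the action.** Fix $(Y,\Pi_t)$, and let $p(s,a)$ be the conditional law of $(S_t,A_t)$ in the simulated run. For the dictionaries drawn by Algorithm 2, put
$$\hat p(s,a)=\frac1M\sum_{i=1}^Md_t^{y^i}(s\mid I_t)\,\mathbf 1\{\pi_t^{y^i}(s,I_t)=a\}.$$
Then $\mathbb E\hat p=p$. Let $\hat\pi(a\mid s)$ be the law of the algorithm's action at state $s$ given these dictionaries. We have $\hat p(s,a)=\hat p(s)\hat\pi(a\mid s)$, and the real kernel is $\mathbb E\hat\pi$. By joint convexity, the error of this step is at most
$$\mathbb E\sum_s\big(\sqrt{\hat p(s)}-\sqrt{p(s)}\big)^2\le\sum_{s:\,p(s)>0}\frac{\operatorname{Var}\hat p(s)}{p(s)}\le\frac{|\mathcal S|}M=\frac1m.$$

**(ii) Move.** Replace $(S_t,A_t)$ by $S_{t+1}\sim K(\cdot\mid S_t,A_t,C_t)$. Both runs use this kernel, so the error is zero.

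**(iii) Choose the next cell.** Append $(J,\sigma)$ to the view. In both runs, $J$ is uniform outside $I_t$ and is otherwise independent of the past. The real run draws $\sigma$ uniformly, while the simulated run sets $\sigma=B_J$.

For a fixed value of $(Y,\Pi_t)$ and $j\notin I_t$, let $\iota_j$ be the mutual information between $B_j$ and $S_{t+1}$ in the simulated run. Since these bits are independent,
$$\sum_{j\notin I_t}\iota_j\le\mathbb I\big((B_j)_{j\notin I_t};S_{t+1}\big)\le\log|\mathcal S|,\qquad\text{so}\qquad\mathbb E\,\iota_J\le\frac{\log|\mathcal S|}m.\tag{3}$$
The Kullback–Leibler error of this step is exactly $\mathbb E\,\iota_J$. Its squared Hellinger error is therefore at most $\log|\mathcal S|/m$.

**(iv) Erase the cell.** Remove the content of $Y(J,\sigma)$ from the view. This is the same deterministic map in both runs, so the error is zero.

**(v) Fill the cell.** The real run inserts a fresh draw from $L$. The simulated run restores the erased content. Both then update the pointers to $\Pi_t\oplus(J,\sigma)$.

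For $j\notin I_t$, let $p_{j,\sigma}(\cdot\mid Y,\Pi_t)$ be the simulated law of $S_{t+1}$ given $Y$, $\Pi_t$ and $B_j=\sigma$. It is a finite average over masks, so it is defined for every buffer. The key point is that $p_{j,1-\sigma}$ does not depend on $Y(j,\sigma)$, because no dictionary in that average uses this cell.

Consider three laws of $(\Pi_t,J,\sigma,Y,S_{t+1})$. In each, $(\Pi_t,J,\sigma)$ has its simulated law. The remaining variables are drawn as follows.

| Law | Buffer | State $S_{t+1}$ |
|---|---|---|
| $\rho_1$ | $\nu$ | $p_{J,\sigma}(\cdot\mid Y,\Pi_t)$ |
| $\rho_2$ | $\nu$ | $p_{J,1-\sigma}(\cdot\mid Y,\Pi_t)$ |
| $\rho_3$ | $\nu^{(J,\sigma)}$ | $p_{J,1-\sigma}(\cdot\mid Y,\Pi_t)$ |

The law $\rho_1$ is that of the simulated run. Under $\rho_3$, the cell $Y(J,\sigma)$ has law $L$ and is independent of the erased view. Thus $\rho_3$ has the form $R\otimes Q$ required by Lemma 1, where $Q$ is the real kernel. The error of this step is at most $h^2(\rho_1,\rho_3)$.

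With $\bar p=(p_{j,0}+p_{j,1})/2$, we have
$$h^2(p_{j,0},p_{j,1})\le2\,\mathrm{KL}(p_{j,0}\Vert\bar p)+2\,\mathrm{KL}(p_{j,1}\Vert\bar p)=4\iota_j.$$
So (3) gives $h^2(\rho_1,\rho_2)\le4\log|\mathcal S|/m$. Lemma 2 gives $h^2(\rho_2,\rho_3)\le\kappa/(4m)$. Hence
$$h^2(\rho_1,\rho_3)\le\frac{8\log|\mathcal S|+\kappa/2}{m}.$$

**Conclusion.** One time step has total error at most $(1+9\log|\mathcal S|+\kappa/2)/m\le11\Lambda/m$. Reaching $(S_t,C_t,A_t)$ takes $t$ time steps and one more use of (i). Lemma 1 bounds the total variation distance by $2\sqrt{11(t+1)\Lambda/m}$, and $2\sqrt{11}<7$. ∎

**Proof of Theorem 2.** For $n<8$ the bound exceeds $H$, so assume $n\ge8$. Then $m\ge n/16$. Fix a data event $\mathcal E$ and condition on it.

For any planner, Theorem 3 and Jensen's inequality show that the expectations of $\sum_{t<m}\gamma^tr_t$ in the real and simulated runs differ by at most
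$$7\sqrt{\Lambda/m}\sum_{t\ge0}\gamma^t\sqrt{t+1}\le7\sqrt{H^3\Lambda/m}=:\beta.$$

First take the planner $\pi^y_t(s,I)=\pi^\star(s,c^y(I))$. Every compatible dictionary recommends $\pi^\star(S_t,C_t)$, so the real run follows $\pi^\star$. The expected simulated return of this planner is therefore at least $V^\star(s_0,c_0)-\gamma^mH-\beta$.

Algorithm 1 is optimal in every dictionary MDP, so its expected simulated return is at least as large. Passing to its real run costs at most another $\beta$. Since $\gamma^m\le e^{-m/H}\le\frac12\sqrt{H/m}$ and $\Lambda\ge\log2$, we obtain
$$\mathbb E[\operatorname{Loss}(s_0,c_0)\mid\mathcal E]\le\gamma^mH+2\beta\le15\sqrt{\frac{H^3\Lambda}m}\le60\sqrt{\frac{H^3\log(|\mathcal S|/\mathbb P(\mathcal E))}n}.\tag{4}$$
Now let $\mathcal E$ be the event that the loss exceeds the bound of the theorem. If $\mathbb P(\mathcal E)>\delta$, then (4) is contradicted.

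For the running time, each decision calls Algorithm 1 a total of $m|\mathcal S|$ times. Each call has $m$ stages and at most $(2m)^\ell$ lists per stage, and spends $O(|\mathcal S|^2|\mathcal A|+m|\mathcal S|)$ operations per list. ∎

### A.3 Proof of Theorem 4

Set $p=\log(5/\delta)$. We use five events, each of which fails with probability at most $e^{-p}$. Let $0=\tau_0<\tau_1<\cdots$ be the restart times.

**Policy losses.** Let $e_t\in[0,H]$ be the maximum over $s$ of the loss of Algorithm 2 from $(s,C_t)$, with data $\Theta_0,\dots,\Theta_{t-1}$. It is a function of the innovations alone. Since $C_t$ is independent of these data, Theorem 2 and a union bound give, for $t\ge1$ and $x>0$,
$$\mathbb P\Big(e_t>60\sqrt{H^3(2\log|\mathcal S|+x)/t}\Big)\le e^{-x}.$$
Hence $\|e_t\|_{L^p}\lesssim\sqrt{H^3(\log|\mathcal S|+p)/t}$. By the inequalities of Minkowski and Markov, outside a first event,
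$$\frac1H\sum_{1\le t<T}e_t\lesssim\sqrt{HT(\log|\mathcal S|+p)}.$$

A sum of independent $[0,1]$-valued variables exceeds twice its mean plus $p$ with probability at most $e^{-p}$. The restart coins are independent of the innovations, so we may apply this bound conditionally on the innovations. Outside a second event,
$$\sum_{k:\tau_k<T}e_{\tau_k}\le H+\frac2H\sum_{1\le t<T}e_t+Hp.\tag{5}$$
By the same bound, outside a third event there are at most $\bar k=\lceil1+2T/H+p\rceil$ restarts before time $T$. Outside a fourth event, the first restart at or after time $T$ occurs by time $T+Hp$.

**From losses to rewards.** Define
$$U_k=\sum_{t=\tau_k}^{\tau_{k+1}-1}\big[V^\star(X_t)-r_t-\gamma V^\star(X_{t+1})\big].$$
An episode lasts more than $j$ steps with probability $\gamma^j$, independently of the run of its policy. Given the history at $\tau_k$, the expectation of $U_k$ therefore telescopes to the loss of that policy, which is at most $e_{\tau_k}$. We also have
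$$U_k=\sum_{t=\tau_k}^{\tau_{k+1}-1}\big[(1-\gamma)V^\star(X_t)-r_t\big]+\gamma\big[V^\star(X_{\tau_k})-V^\star(X_{\tau_{k+1}})\big].\tag{6}$$
In particular $|U_k|\le\tau_{k+1}-\tau_k+H$.

After conditional centering, the variables $\mathbf 1\{\tau_k<T\}U_k$ are thus martingale differences that are conditionally sub-exponential with scale $O(H)$. By Bernstein's inequality, outside a fifth event their sum over $k<\bar k$ is
$$\lesssim H\big(\sqrt{\bar kp}+p\big)\lesssim\sqrt{HTp}+Hp.\tag{7}$$

**Conclusion.** Summing (6) gives $\operatorname{Reg}(T)\le\sum_{k:\tau_k<T}U_k+H+Hp$. Together with (5) and (7), this yields
$$\operatorname{Reg}(T)\lesssim\sqrt{HT(\log|\mathcal S|+p)}+Hp.$$
If $T\ge Hp$, the first term dominates. Otherwise $\operatorname{Reg}(T)\le T\le\sqrt{HTp}$. Finally, $\log|\mathcal S|+p\lesssim\log(|\mathcal S|/\delta)$. ∎

### A.4 Proof of Corollary 1

Fix a policy and draw $C_0\sim L^{\otimes\ell}$. Apply Lemma 1 to complete histories, with $P_i$ their laws under $K$, with $Q_i$ one step under $\widehat K$, and with $R_i=P_{i-1}$. Each $C_t$ has law $L^{\otimes\ell}$ whatever the policy, so each step has error at most $\eta^2$. The values of the policy under the two kernels, averaged over $C_0$, therefore differ by at most
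$$\sum_{t\ge0}\gamma^t\,2\eta\sqrt t\le2\eta H^{3/2}.$$

Use this once for $\pi^\star$ and once for the learned policy. The average loss under $K$ is then at most the average loss under $\widehat K$ plus $4\eta H^{3/2}$. Inequality (4) holds in the model $\widehat K$ for every initial window, hence also for the loss averaged over $C_0$. The argument following (4) turns it into the stated high-probability bound.

For the example, let $f^\star\in\mathcal F$ be the true conditional law, and let $\hat f$ maximize the conditional likelihood of the first $n$ logged pairs. Markov's inequality for the square root of the likelihood ratio gives the standard bound
$$\mathbb P(\hat f=f)\le\big(1-\tfrac12\mathbb E\,h^2(f,f^\star)\big)^n,$$
where the expectation is over the forecast. Hence $\mathbb E\,h^2(\hat f,f^\star)\le2\log(2|\mathcal F|/\delta)/n$ with probability at least $1-\delta/2$.

Let $\widehat K$ consist of the marginals of $\hat f$ on single table entries. Taking marginals cannot increase Hellinger distance, so $\eta^2$ obeys the same bound. It remains to apply the first part, with confidence $\delta/2$, to the other $n$ forecasts. ∎
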